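# A Short Proof of the Error Bound for the Fast SPSD Matrix Approximation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast model of Wang, Zhang, and Zhang (2016) approximates a symmetric matrix $K$ by $CUC^T$, where $U$ solves a least squares problem sketched on both sides by the same random matrix. Their main theorem states that, for five kinds of sketches, the squared error is within a factor $1+\epsilon$ of the optimum. We give a short proof for all five. A two-term identity bounds the excess error by the product of one sketched residual and one operator norm. The residual is handled by a single variance computation, and a crude bound suffices for the operator norm. Spectral-norm approximate matrix multiplication, fractional powers of $K$, and nuclear norms are no longer needed. The only probabilistic estimates we quote are Hoeffding's inequality and the classical singular value bounds for a Gaussian matrix. The proof also lowers the sketch size for uniform sampling.

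## 1. Introduction

Many kernel methods replace an $n\times n$ symmetric positive semi-definite (SPSD) matrix $K$ by a product $CUC^T$ with $C\in\mathbb R^{n\times c}$. Finding the best $U$ for a given $C$ requires all the entries of $K$. The *fast model* draws a sketching matrix $S\in\mathbb R^{n\times s}$ and uses instead

$$U^{\rm fast}=(S^TC)^\dagger\,(S^TKS)\,(C^TS)^\dagger .$$

Wang et al. (2016, Theorem 3) proved that a sketch size growing like $\sqrt n$, up to logarithms, guarantees

$$\|K-CU^{\rm fast}C^T\|_F^2\;\le\;(1+\epsilon)\min_U\|K-CUC^T\|_F^2 \tag{1}$$

with probability at least $0.8$.

The difficulty is that $S$ acts on both sides, so one cannot condition on one side and average over the other. The original proof deals with this through three sketching properties, largely imported from other papers. One of them is the spectral-norm matrix multiplication theorem of Cohen et al. (2016). This suggests the following question.

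**Question 1.** *Can (1) be derived directly from the definitions of the five sketches, by a short argument and with no increase in sketch size?*

### 1.1 Main Results

We show that it can. Cancellation is needed on only one side of the error. On the other side it is enough to bound the norm of the sketched least squares map $(S^TQ)^\dagger S^T$, where $Q$ is an orthonormal basis for the range of $C$. Table 1 lists what this saves.

**Table 1.** The two proofs compared.

| Step | Wang et al. (2016) | This paper |
|---|---|---|
| Error decomposition | three terms with a free power $K^\alpha$, analyzed at $\alpha=\frac12$ and again at $\alpha=0$ | one two-term identity |
| Frobenius-norm products | imported | one variance computation |
| Spectral-norm products | theorem of Cohen et al. (2016) | not needed |
| Subspace embedding | two-sided; imported for sampling and count sketch | lower bound only; proved here, apart from the classical Gaussian estimate |

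For leverage score sampling and count sketch, the proof uses nothing beyond a variance and Markov's inequality. For uniform sampling with coherence $\mu$, the sketch size drops from $O(\mu c\sqrt{n/\epsilon})$ to $O(\sqrt{\mu c\log(2c)\,n/\epsilon})$.

### 1.2 Paper Organization

Section 2 fixes notation. Section 3 defines the sketches and reviews earlier analyses. Section 4 explains the idea and states the theorem. Appendix A contains the whole proof, and Appendix B discusses the degenerate range $s>n$.

## 2. Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\dagger$ for the pseudoinverse, and $\succeq$ for the semi-definite order. Logarithms are natural. We assume $C\ne0$, since (1) is trivial otherwise. Table 2 defines the remaining symbols.

**Table 2.** Symbols used throughout.

| Symbol | Meaning |
|---|---|
| $r$ | the rank of $C$ |
| $Q$ | an $n\times r$ orthonormal basis of the range of $C$, with rows $q_i^T$ |
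| $\ell_i$ | the leverage score $\lVert q_i\rVert_2^2$, so that $\sum_i\ell_i=r$ |
| $\mu(C)$ | the coherence $\frac nr\max_i\ell_i\ge1$ |
| $E$ | the residual $K-QQ^TKQQ^T$ |
| $\Delta$ | the sketching error $(SS^T-I_n)Q$ |
| $G$ | the sketched Gram matrix $Q^TSS^TQ=I_r+Q^T\Delta$ |

## 3. Related Work

Section 3.1 describes the five sketches and the two estimates we quote. Section 3.2 reviews earlier error analyses and credits the ideas we borrow.

### 3.1 Matrix Sketching

#### 3.1.1 Column Sampling

Each index $i$ is kept independently with probability $\pi_i$. If it is kept, it contributes the column $e_i/\sqrt{\pi_i}$ to $S$. *Uniform sampling* takes $\pi_i=s/n$, and *leverage score sampling* takes $\pi_i=s\ell_i/r$. Probabilities are capped at $1$, so the expected number of columns is at most $s$.

#### 3.1.2 Random Projection

A *Gaussian projection* has independent $\mathcal N(0,1/s)$ entries. A *count sketch* has independent rows, each with a single random sign in a uniformly random position.

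The *subsampled randomized Hadamard transform* (SRHT) is $S=n^{-1/2}DHS_0$. Here $D$ is a diagonal matrix of independent random signs, $H$ is the $\pm1$ Walsh–Hadamard matrix, and $S_0$ is an independent uniform sampling matrix.

#### 3.1.3 Two Classical Estimates

**(F1)** (Hoeffding, 1963.) For independent random signs $\xi_k$, a unit vector $a$, and $t>0$, we have $\mathbb P\{(\sum_k\xi_ka_k)^2>t\}\le2e^{-t/2}$.

**(F2)** (Davidson and Szarek, 2001, Theorem II.13.) Let $\Gamma$ be an $a\times b$ matrix of independent $\mathcal N(0,1)$ entries with $a\ge b$, and let $t>0$. Each of the inequalities $\|\Gamma\|_2\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}(\Gamma)\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.

### 3.2 Analyses of Two-Sided Sketching

#### 3.2.1 Most Relevant Work

The only earlier proof of the theorem that we know is the original one (Wang et al., 2016, Appendices C, D, and H.1). We keep its first step, the Pythagorean splitting of the error. Like that proof, we treat SRHT as uniform sampling after a rotation, an idea due to Ailon and Chazelle (2009) and Tropp (2011).

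Ye et al. (2016, 2019) obtain smaller sketch sizes for a different estimator, which uses two *independent* sketches. Ye et al. (2016) also split the residual into two terms. They then apply a product bound for one sketch with the other held fixed, which is not possible for the fast model.

Chen et al. (2026) study the single-sketch estimator and write the Pythagorean splitting with an oblique projector, as in (3) below. Their Theorem 4.1 bounds both copies of the projector by its norm, which gives a factor of at least $2$ in place of $1+\epsilon$. Their other guarantees are in the nuclear norm. We use the norm bound on one copy only.

#### 3.2.2 Other Relevant Work

The variance computation in Lemma 3 is the standard one behind approximate matrix multiplication (Drineas et al., 2006). Meng and Mahoney (2013) and Nelson and Nguyen (2013) derive a subspace embedding from a second moment. Drineas et al. (2011) observed that least squares needs only the lower half of the embedding property.

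Lemma 4 is a special case of the matrix Chernoff bound (Tropp, 2012), and we claim no novelty for its statement. We include a direct proof that avoids Lieb's concavity theorem. It combines size biasing (Ghosh and Goldstein, 2011) with a differential inequality for the trace exponential, in the manner of Mackey et al. (2014).

## 4. The Error Bound of the Fast Model

Section 4.1 gives the idea of the proof, and Section 4.2 states the result.

### 4.1 Motivation

Let $M=(S^TQ)^\dagger S^T$. When $G$ is invertible, the squared error of the fast model exceeds the optimum by exactly $\|MEM^T\|_F^2$. Since $Q^TEQ=0$, every term of $MEM^T$ contains $E\Delta$ or its transpose. When $G\succeq\frac12I_r$, the excess is therefore at most a constant times

$$\|E\Delta\|_F^2\cdot\|M\|_2^2 .$$

The two factors can be bounded separately, so their dependence does not matter. For a Gaussian projection, the first is of order $\frac rs\|E\|_F^2$. The second is at most $2\|S\|_2^2$, which is of order $n/s$. The product is small once $s^2\gg rn/\epsilon$. In this way the trivial bound by $\|S\|_2$ replaces the spectral-norm multiplication theorem.

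### 4.2 Error Analysis

**Theorem 1 (Main Result).** *Let $K\in\mathbb R^{n\times n}$ be symmetric and possibly indefinite, let $C\in\mathbb R^{n\times c}$, and let $0<\epsilon\le1$. Let $S$ be any of the five sketches, with $\kappa$ as in Table 3 and*

$$1000\sqrt{\kappa n/\epsilon}\;\le\; s\;\le\; n. \tag{2}$$

*Then (1) holds with probability at least $0.85$.*

**Table 3.** Sketch sizes. For uniform sampling $\mu=\mu(C)$, and for SRHT $\mu=2\log(40n^2)$.

| Sketch | $\kappa$ | Order of $s$ in Wang et al. (2016) |
|---|---|---|
| Leverage score sampling | $r^2$ | $c\sqrt{n/\epsilon}$ |
| Count sketch | $r^2$ | $c\sqrt{n/\epsilon}$ |
| Gaussian projection | $r$ | $\sqrt{n/(c\epsilon)}\,\big(c+\log\frac nc\big)$ |
| Uniform sampling | $\mu r\log(2r)$ | $\mu c\sqrt{n/\epsilon}$ |
| SRHT | $\mu r\log(2r)$ | $\sqrt{n/(c\epsilon)}\,(c+\log n)\log n$ |

We have $r\le\min\{c,n\}$, $\log(2r)\le r$, and $\mu\ge1$. Hence in every row $\sqrt{\kappa n/\epsilon}$ is at most a constant times the last column, and Theorem 1 implies the original theorem. We have not optimized the constant $1000$.

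The condition $s\le n$ says that the sketch does not increase the dimension, which is also the setting of Wang et al. (2016). In this range their assumptions on $\epsilon^{-1}$ need not be imposed separately. Appendix B covers $s>n$ for completeness.

## 5. Concluding Remarks

The guarantee for the fast model follows from one algebraic identity, one variance computation, and a lower bound on the sketched Gram matrix. Using the same sketch twice costs at most the factor $\|M\|_2^2$, and this factor accounts for the $\sqrt n$ in the sketch size. The argument never looks at the spectrum of $K$, so it treats definite and indefinite matrices alike.

## Appendix A. Proof of Theorem 1

Section A.1 proves three lemmas, and Section A.2 combines them.

### A.1 Key Lemmas

The matrices $CUC^T$ are exactly the matrices $QXQ^T$ with $X\in\mathbb R^{r\times r}$. Since $Q^TEQ=0$, the residual $E$ is orthogonal to all of them in the Frobenius inner product. Thus the minimum in (1) equals $\|E\|_F^2$.

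**Lemma 2.** *Suppose $G\succeq\frac12I_r$, and let $M=(S^TQ)^\dagger S^T$. Then*

$$\|K-CU^{\rm fast}C^T\|_F^2\le\|E\|_F^2+36\,\|M\|_2^2\,\|E\Delta\|_F^2,$$

*and $\|M\|_2\le\min\{\sqrt2\,\|S\|_2,\;2+2\|\Delta\|_F\}$.*

*Proof.* The matrix $S^TQ$ has full column rank, so $M=G^{-1}(Q+\Delta)^T$ and $MQ=I_r$. The two expressions for $M$ give the two upper bounds on its norm, and $MQ=I_r$ gives $\|M\|_2\ge1$.

Write $C=QR$, where $R$ has full row rank. Then $(S^TC)^\dagger=R^\dagger(S^TQ)^\dagger$, so $CU^{\rm fast}C^T=QMKM^TQ^T$. Substituting $K=QQ^TKQQ^T+E$ gives $K-CU^{\rm fast}C^T=E-QMEM^TQ^T$. By orthogonality,

$$\|K-CU^{\rm fast}C^T\|_F^2=\|E\|_F^2+\|MEM^T\|_F^2. \tag{3}$$

Using $Q^TEQ=0$ once more,

$$MEM^T=G^{-1}\big(\Delta^TE\,M^T+Q^TE\Delta\,G^{-1}\big).$$

Since $E$ is symmetric and $\|G^{-1}\|_2\le2$, it follows that

$$\|MEM^T\|_F\le2(\|M\|_2+2)\|E\Delta\|_F\le6\|M\|_2\|E\Delta\|_F. \qquad\blacksquare$$

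From now on, let $\nu=1$ for leverage score sampling and count sketch, $\nu=2$ for Gaussian projection, and $\nu=\mu(C)$ for uniform sampling. Both sampling methods then satisfy

$$\ell_i/\pi_i\le\nu r/s\qquad\text{whenever }0<\pi_i<1. \tag{4}$$

**Lemma 3.** *For these four sketches and every fixed matrix $B$ with $n$ columns,*

$$\mathbb E\|B\Delta\|_F^2\le\frac{2\nu r}{s}\|B\|_F^2 .$$

*Proof.* Write $\Delta=ZQ$ with $Z=SS^T-I_n$. We first check that the entries $Z_{ij}$ with $i\le j$ are centered and uncorrelated, and that $\sum_j\ell_j\,\mathbb EZ_{ij}^2\le\nu r/s$ for each $i$.

- For sampling, $Z$ is diagonal, with independent centered entries of variance $1/\pi_i-1$, so (4) applies. (If $\pi_i=0$ then $q_i=0$, and we may reset $Z_{ii}=0$ without changing $\Delta$.)
- For Gaussian projection and count sketch, $\mathbb EZ_{ij}=0$ and $\mathbb EZ_{ij}^2\le\nu/s$. Distinct diagonal entries are independent. Any other product of two distinct entries changes sign when a suitable row of $S$ is negated, so it has mean zero.

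Hence, for fixed vectors $x$ and $y$,

$$\mathbb E(x^TZy)^2=\sum_ix_i^2y_i^2\,\mathbb EZ_{ii}^2+\sum_{i<j}(x_iy_j+x_jy_i)^2\,\mathbb EZ_{ij}^2\le2\sum_{i,j}x_i^2y_j^2\,\mathbb EZ_{ij}^2 .$$

Summing over the columns $y$ of $Q$ turns $y_j^2$ into $\ell_j$. Summing over the rows $x^T$ of $B$ then finishes the proof. $\blacksquare$

Theorem 1 needs the last lemma only for uniform sampling and SRHT.

**Lemma 4.** *For either sampling method, $G\succeq\frac12I_r$ fails with probability at most $re^{-s/(8\nu r)}$.*

*Proof.* Let $L=\nu r/s$ and $x_i=q_i/\sqrt{\pi_i}$, omitting indices with $\pi_i=0$. Then $\sum_i\pi_ix_ix_i^T=I_r$ and $G=\sum_ib_ix_ix_i^T$, with independent $b_i\sim{\rm Bernoulli}(\pi_i)$. Let $G_i$ be $G$ with $b_i$ set to $1$. We claim that, for $\theta\ge0$,

$$x_i^Te^{-\theta G_i}x_i\ge e^{-\theta L}\,x_i^Te^{-\theta G}x_i. \tag{5}$$

This is clear if $b_i=1$. Otherwise $\pi_i<1$, so $x=x_i$ has $\|x\|_2^2\le L$ by (4). Put $A_t=-\theta G-txx^T$ and $w(t)=x^Te^{A_t}x$. Hölder's inequality in an eigenbasis of $A_t$ gives $x^Te^{uA_t}x\le w(t)^uL^{1-u}$ for $0\le u\le1$. Duhamel's formula for the derivative of the matrix exponential then gives

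$$w'(t)=-\int_0^1(x^Te^{uA_t}x)(x^Te^{(1-u)A_t}x)\,du\ge-Lw(t).$$

Thus $w(\theta)\ge e^{-\theta L}w(0)$, which is (5).

Now let $\varphi(\theta)=\mathbb E\operatorname{tr}e^{-\theta G}$. By (5),

$$-\varphi'(\theta)=\sum_i\mathbb E\big[b_i\,x_i^Te^{-\theta G}x_i\big]=\sum_i\pi_i\,\mathbb E\big[x_i^Te^{-\theta G_i}x_i\big]\ge e^{-\theta L}\varphi(\theta).$$

Integrating from $\varphi(0)=r$ gives $\varphi(1/L)\le re^{-(1-1/e)/L}$. By Markov's inequality,

$$\mathbb P\{\lambda_{\min}(G)<\tfrac12\}\le e^{1/(2L)}\varphi(1/L)\le re^{-1/(8L)}.\qquad\blacksquare$$

### A.2 Proof of the Theorem

Condition (2) gives

$$10^6\,\kappa n/s^2\le\epsilon\qquad\text{and}\qquad s\ge s^2/n\ge10^6\kappa. \tag{6}$$

By Lemma 3 and Markov's inequality, for each fixed $B$ the bound

$$\|B\Delta\|_F^2\le40\,(\nu r/s)\,\|B\|_F^2 \tag{7}$$

fails with probability at most $0.05$. Apply this with $B=E$. By Lemma 2 and (6), it then suffices to show that, except with probability $0.1$,

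$$G\succeq\tfrac12I_r\qquad\text{and}\qquad\nu r\,\|M\|_2^2\le225\,\kappa n/s. \tag{8}$$

Indeed, the excess error is then at most $36\cdot40\cdot225\,(\kappa n/s^2)\|E\|_F^2\le\epsilon\|E\|_F^2$.

**Leverage score sampling and count sketch.** Apply (7) twice more. The choice $B=Q^T$ gives $\|G-I_r\|_F^2\le40r^2/s\le\frac14$. The choice $B=I_n$ gives $\|M\|_2\le2+2\sqrt{40rn/s}\le15\sqrt{rn/s}$. This proves (8).

**Gaussian projection.** Both $\sqrt s\,S^TQ$ and $\sqrt s\,S$ are standard Gaussian matrices. By (F2) with $t=3$, except with probability $2e^{-9/2}<0.1$,

$$\sigma_{\min}(S^TQ)\ge1-\frac{\sqrt r+3}{\sqrt s}\ge\frac1{\sqrt2},\qquad\|S\|_2\le\frac{\sqrt n+\sqrt s+3}{\sqrt s}\le3\sqrt{n/s}.$$

Hence $\|M\|_2^2\le18n/s$, and (8) follows.

**Uniform sampling.** By Lemma 4 and $s\ge10^6\mu r\log(2r)$, we have $G\succeq\frac12I_r$ except with probability $0.05$. Since $\|S\|_2^2\le n/s$ always, we get $\|M\|_2^2\le2n/s$, and (8) follows. In this case (1) fails with probability at most $0.1$ in total.

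**SRHT.** We reduce to the previous case. The matrix $T=n^{-1/2}DH$ is orthogonal and $S=TS_0$. Replacing $(K,C,S)$ by $(T^TKT,\,T^TC,\,S_0)$ changes neither $U^{\rm fast}$ nor either side of (1).

Each entry of $\sqrt n\,T^TQ$ is a randomly signed sum of the entries of a unit vector. By (F1), except with probability $2nre^{-\mu/2}\le0.05$, all these entries have square at most $\mu$, and so $\mu(T^TC)\le\mu$. Conditionally on such a $D$, the uniform sampling case applies. The total failure probability is at most $0.15$. $\blacksquare$

## Appendix B. Sketch Sizes Larger Than $n$

A sketch with $s>n$ saves no computation, but the same proof applies to it. Uniform sampling and SRHT then have $SS^T=I_n$, so $\Delta=0$ and (1) holds by Lemma 2.

For the other three sketches, assume $\epsilon^{-1}\le n$, or $\epsilon^{-1}\le n/c$ for Gaussian projection. These conditions follow from the hypotheses of Wang et al. (2016). Let $s\ge A\sqrt{\kappa n/\epsilon}$ for a sufficiently large absolute constant $A$. Then $r/s\le\epsilon/A$.

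The bounds on $\|M\|_2^2$ in Section A.2 become $18$ for Gaussian projection and $8+320rn/s$ for the other two. The excess error is therefore $O(r/s+\kappa n/s^2)\|E\|_F^2\le\epsilon\|E\|_F^2$, provided that $G\succeq\frac12I_r$. This condition holds with the same probability as before:

- for Gaussian projection, by (F2), since $s\ge Ar$;
- for leverage score sampling, by Lemma 4, since $s\ge Ar\sqrt n$;
- for count sketch, by (7), as long as $s\ge160r^2$.

The last requirement is automatic under (2), and the original proof also needs $s=\Omega(r^2)$ for its count sketch embedding. It cannot be dropped. Let $C$ consist of the first $c$ coordinate vectors and let $K=CC^T$. The optimal error is zero, so (1) forces $S^TC$ to have rank $c$. For count sketch, this happens only if the first $c$ rows of $S$ use distinct positions, an event of probability at most $e^{-c(c-1)/(2s)}$.
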